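\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbf E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\Y}{\mathsf Y}
\newcommand{\dg}{^\dagger}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Tolerant Quantum Junta Testing with a Small Constant Gap\\
and No Inverse Is Almost as Hard as Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Chen, Li and Luo gave a tolerant tester for quantum $k$-juntas that uses no queries to $U\dg$. They asked for testers whose two distance parameters can be arbitrarily close, and for lower bounds. We show that without $U\dg$ such testers cost almost as much as learning a junta. For all constants $\gamma,\epsilon_1\in(0,1)$ there is a constant $\epsilon_2>\epsilon_1$ such that, for large $k$, deciding whether a unitary on $6k$ qubits is $\epsilon_1$-close to a quantum $k$-junta or $\epsilon_2$-far from all of them requires $4^{(1-\gamma)k}$ queries to $U$. The tester may be fully adaptive, with controlled queries and unlimited quantum memory. The base $4$ is optimal, since $O(4^kk\log k)$ non-adaptive queries suffice for every constant gap. The main tool is a potential function that controls adaptive algorithms making up to $D^{2-\gamma}$ queries to a Haar-random isometry from $\C^{D/2}$ to $\C^D$.
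\end{abstract}

\section{Introduction}
A unitary that acts on only $k$ of its $n$ qubits is called a quantum $k$-junta. It can be learned to constant accuracy with $O(4^k)$ queries \cite{CNY,GL}. Testing whether a unitary is such a junta is far cheaper, as $O(k)$ queries are enough \cite{Wang,BGY}. This gap between testing and learning is the reason to test at all.

\paragraph{Tolerant Testing.}
A physical operation is at best close to a junta. Tolerant testing \cite{PRR} accounts for this by requiring the tester to accept all inputs near the property. Chen, Li and Luo \cite{CLL} introduced a tolerant tester for junta unitaries. They stressed that it is non-adaptive and needs no access to $U\dg$, which a black box may not provide. Their tester requires a constant factor between the two distances, and they asked whether this factor can be removed and what lower bounds hold. We study these questions in the following model.

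\begin{definition}[Forward-only algorithm]
A forward-only algorithm interleaves queries to $U$, possibly controlled, with arbitrary quantum operations on a workspace of any size. It has no oracle for $U\dg$, $U^T$ or $\overline U$.
\end{definition}

\subsection{Our result}
We also allow a larger junta size in the far case. This is the parameterized variant raised in \cite{CLL}. The distance is defined in Section~\ref{sec:unit}.

\begin{problem}[Tolerant quantum junta testing]\label{prob}
Let $0<\epsilon_1<\epsilon_2<1$ and $k\le k'$. Given a unitary $U$, accept with probability at least $2/3$ if it is $\epsilon_1$-close to a quantum $k$-junta, and reject with probability at least $2/3$ if it is $\epsilon_2$-far from every quantum $k'$-junta.
\end{problem}

\begin{theorem}\label{thm:main}
For all $\gamma,\epsilon_1\in(0,1)$ there is $\epsilon_2\in(\epsilon_1,1)$ such that the following holds for all sufficiently large $k$ and all $k'\ge k$. Every forward-only algorithm for Problem~\ref{prob} on $n=6k'$ qubits makes more than $4^{(1-\gamma)k}$ queries.
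\end{theorem}

The matching upper bound follows from standard tools.

\begin{proposition}\label{prop:upper}
For all constants $0<\epsilon_1<\epsilon_2<1$ and all $n$, Problem~\ref{prob} with $k'=k\ge2$ can be solved with $O(4^kk\log k)$ non-adaptive, uncontrolled queries to $U$.
\end{proposition}

We make three remarks.

(i) The best lower bound we know of in the literature for forward-only tolerant junta testing is the $\Omega(k/\log k)$ bound inherited from standard testing \cite{BGY}. For the related task of estimating how close a $d$-dimensional channel is to a unitary, a forward-only bound $\Omega(\sqrt d)$ is known \cite{AYITM}. With $d=2^k$, our bound is $d^{2-2\gamma}$.

(ii) As the gap shrinks, adaptivity does not improve the exponent of the non-adaptive tester, and neither does any relaxation of the junta size. The hardness of our instances comes from the missing inverse. Their $k$ relevant qubits are known, so with $U\dg$ their distance can be estimated with $O(1)$ queries by singular value transformation \cite{GSLW}.

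(iii) The gap $\epsilon_2-\epsilon_1$ does not depend on $k$, but it shrinks quickly with $\gamma$. Some restriction on the gap is necessary, because $O(k\log k)$ queries suffice when $\epsilon_2>2\sqrt2\,\epsilon_1$ \cite{BLYYZ}.

\subsection{Technique Overview}
The distance from $U$ to the juntas on a fixed set of qubits is determined by the singular values of a partial trace of $U$. We hide these singular values in three steps.
\begin{enumerate}
\item[(i)] \textbf{Reduction to a random isometry.} We join two distributions of singular values by a path along which the first $j-1$ limiting moments stay fixed. The derivative of any acceptance probability along this path is exactly its correlation with a trace containing $j$ independent factors $K\dg MK$. Here $K$ is a Haar-random isometry and $M$ is a traceless reflection.
\item[(ii)] \textbf{Compression to polynomials.} The state of a forward-only algorithm is a polynomial in the entries of $K$, with no complex conjugates. Each factor can therefore be replaced by its compression $Z$ to such polynomials. Informally, $Z$ measures how well an input can be aimed at one half of the output space. It remains to show that no algorithm reaches the large eigenvalues of $Z$.
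\item[(iii)] \textbf{A potential function.} The operator $Z$ is a martingale, but the next input may be entangled with all earlier ones, and the usual matrix martingale inequalities do not apply. We construct a nonnegative observable that starts at zero and, up to small errors, \emph{decreases} when a query has large $|Z|$. Iterating over nested thresholds removes the errors.
\end{enumerate}
Purifying a random oracle follows Zhandry \cite{Zha} and Ma and Huang \cite{MH}. The use of a monotone observable with nested cutoffs is modeled on positive commutator arguments in microlocal analysis.

\subsection{Related Work}
Table~\ref{tab} lists the bounds for constant distance parameters.
\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\hline
Problem & Upper bound & Lower bound\\ \hline
Standard, with $U\dg$ & $O(\sqrt k)$ \cite{CNY,BGY} & $\Omega(\sqrt k)$ \cite{CNY,BGY}\\
Standard & $O(k/\log k)$ \cite{BGY} & $\Omega(k/\log k)$ \cite{BGY}\\
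Tolerant, $\epsilon_2>8\epsilon_1$ & $2^{O(k)}$ \cite{CLL} & \\
Tolerant, $\epsilon_2>2\sqrt2\,\epsilon_1$ & $O(k\log k)$ \cite{BLYYZ} & \\
Tolerant, $\epsilon_2\ge2\epsilon_1$ & $O(16^k)$ \cite{ADE} & \\
Tolerant, any gap & $2^{O(k\log k)}$ \cite{BLYYZ} & \\ \hline
This work & $O(4^kk\log k)$, any gap & $4^{(1-\gamma)k}$, small gap\\ \hline
\end{tabular}
\caption{Testing junta unitaries. All rows except the first are forward-only.}\label{tab}
\end{table}

\paragraph{Lower Bounds without the Inverse.}
Inverse queries are needed for the speedup of amplitude estimation \cite{TW}, and inverting a $d$-dimensional unitary takes $\Theta(d^2)$ forward queries \cite{CYZ}. The closest result to ours is that of Arihara et al.\ \cite{AYITM}. They hide the structure of a channel behind Haar-random input and output unitaries, as we also do. Their analysis uses path recording, whose error $O(q^2/d)$ for $q$ queries limits it to $\sqrt d$.

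\paragraph{Spectrum Estimation.}
Fanizza, O'Donnell and Wadhwa \cite{FOW} showed that estimating the spectrum of a $d$-dimensional state to small constant error needs $d^{2-\gamma}$ copies. Our theorem has the same form, and moment matching is the usual starting point for such bounds. The new difficulty is that our algorithm chooses its inputs, keeps all outputs coherently, and may feed them back.

\subsection{Discussion}
The following questions are not settled here.
\begin{enumerate}
\item What is the exact exponent of adaptive forward-only testing for a given pair $(\epsilon_1,\epsilon_2)$?
\item Our instances use $6k$ qubits. How does the complexity change as $n$ approaches $k$?
\item Does the bound survive queries to $\overline U$? The proof uses throughout that the state is a polynomial in $K$ alone.
\end{enumerate}

\subsection{Organization}
Section~\ref{sec:prelim} collects background. Section~\ref{sec:red} reduces the problem to a statement about a random isometry. Section~\ref{sec:main} proves that statement and Theorem~\ref{thm:main}. The appendices prove two lemmas and Proposition~\ref{prop:upper}.

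\section{Preliminaries}\label{sec:prelim}
We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$ for the trace norm. For Hermitian $R$, the positive and negative parts satisfy $R=R_+-R_-$.

\subsection{Unitary Operators}\label{sec:unit}
A quantum $k$-junta is a unitary $V_T\otimes I$ with $|T|\le k$, and $\mathcal V_k$ is the set of these. As in \cite{CLL}, the distance between $n$-qubit unitaries is given by
\[\dist(U,V)^2=1-2^{-n}|\tr(V\dg U)|.\]
``Close'' means $\dist\le\epsilon$ and ``far'' means $\dist>\epsilon$. Recall that $\max_V|\tr(V\dg A)|=\|A\|_1$, where $V$ ranges over unitaries.

\subsection{Young Diagrams}
A vector has \emph{type} $\lambda$ under a unitary group if it lies in the isotypic component of the irreducible representation $V_\lambda$. The \emph{content} of a box is its column index minus its row index. The following facts are standard \cite{OV,Ful}.

\begin{fact}\label{f:JM}
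On $(\C^r)^{\otimes(m+1)}$, let $s_{0t}$ swap factors $0$ and $t$, and let $R=\sum_{t=1}^ms_{0t}$. On vectors of type $\lambda$ on all factors and type $\mu$ on factors $1,\dots,m$, the operator $R$ equals the content of the box $\lambda/\mu$. This content lies strictly between $-r$ and $\lambda_1$.
\end{fact}

\begin{fact}\label{f:LR}
If $V_\lambda$ contains $V_\alpha\otimes V_\beta$ on restriction from $\mathrm U(e+e')$ to $\mathrm U(e)\times\mathrm U(e')$, then $\lambda_1\le\alpha_1+\beta_1$. If $\alpha^c$ is the complement of $\alpha$ in the rectangle $(T^e)$, then the $\mathrm U(e)$-representation $V_\alpha\otimes V_{\alpha^c}$ contains $V_{(T^e)}$.
\end{fact}

\begin{fact}\label{f:SW}
The state $(I/w)^{\otimes q}$ is a mixture of normalized isotypic projectors. Diagrams with more than $d$ rows have total weight at most $(e^2q/d^2)^d$.
\end{fact}
The last bound holds because, by the RSK correspondence, the number of rows is distributed as the length of the longest strictly decreasing subsequence of a random word.

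\subsection{Random Matrices}
A Gaussian matrix has independent standard complex Gaussian entries. If $G$ is a $D\times r$ Gaussian matrix with $D\ge r$, then $G(G\dg G)^{-1/2}$ is a Haar-random isometry independent of $G\dg G$.

\begin{fact}[\cite{GLM,DS}]\label{f:wish}
Let $W=G\dg G$ for a $2d\times d$ Gaussian matrix $G$. Then $\E\|W\|=O(d)$ and $\E\|W^{-1}\|=O(1/d)$. For Hermitian $H\prec I$ and $C=(I-H)^{-1}$, we have $\E e^{\tr HW}=(\det C)^{2d}$. Under the law tilted by $e^{\tr HW}$, we have $\E W=2dC$ and $\E W^{-1}=C^{-1}/d$.
\end{fact}

\begin{fact}[{\cite[Lectures 14 and 23]{NS}}]\label{f:free}
Let $K:\C^d\to\C^b$ be a Haar-random isometry with $d/b=t$ fixed, and let $H$ be Hermitian with a fixed spectral distribution. As $d\to\infty$, the spectral distribution of $K\dg HK$ converges in probability. The $m$-th free cumulant of the limit is $t^{m-1}$ times that of $H$.
\end{fact}

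\begin{fact}[\cite{FK}]\label{f:FK}
Let $(D)_\lambda$ be the product of $D+\mathrm{content}$ over the boxes of $\lambda$. For a polynomial in the entries of a $D\times r$ matrix, of type $\lambda$ under $\mathrm U(r)$, the squared Gaussian $L^2$ norm is $(D)_\lambda$ times the squared $L^2$ norm over Haar-random isometries. Equivalently, the averaged Choi operator of $q$ calls to a Haar-random isometry is $(D)_\lambda^{-1}\sum_{\pi\in S_q}\pi\otimes\pi$ on type $\lambda$.
\end{fact}

\subsection{The Purified Oracle}
Let $D=2r$, let $K:\C^r\to\C^D$ be a Haar-random isometry, and let $M=I_r\oplus(-I_r)$. Let $\cP_m\subset L^2(\mathrm{Haar})$ consist of the homogeneous polynomials of degree $m$ in the entries of $K$. These spaces are mutually orthogonal, and we put $\cP=\bigoplus_m\cP_m$.

A controlled query is the map $I\oplus(K\otimes I)$. The purified state of an algorithm with $q$ such queries is a polynomial of degree at most $q$ in $K$. We regard it as a unit vector $\psi\in\mathcal H\otimes\cP$, where $\mathcal H$ is the workspace.

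\begin{definition}\label{def:Z}
Let $Z$ be the compression to $\C^r\otimes\cP$ of multiplication by $K\dg MK$. Let $\Gamma(D,q,c)$ be the supremum, over algorithms with at most $q$ controlled queries, of
\[\av{\psi|\tr_{\C^r}\mathbf 1(|Z|\ge c)|\psi}.\]
\end{definition}

\section{Reducing to a Random Isometry}\label{sec:red}
Fix an even integer $j\ge2$ and put $b=6jd$. Constants in this section may depend on $j$.

\subsection{From Unitaries to Isometries}
For a $d\times d$ matrix $0\preceq E\preceq I$, define the isometry
\[L=\begin{pmatrix}V\sqrt E\\V'\sqrt{I-E}\end{pmatrix}:\C^d\to\C^b\oplus\C^b,\]
where $V,V':\C^d\to\C^b$ are independent Haar-random isometries. Complete it uniformly at random to a unitary $(L,L_\perp)$, and let $L^+$ consist of the first $2d$ columns. An \emph{isometry experiment} is an algorithm with controlled queries to $L^+$. We write $\mathrm{acc}(E)$ for its average acceptance probability.

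Let $n=6k'$ and $N=2^{n-k}$. Split the space of the first $k$ qubits as $\C^{2b}\oplus\C^{d_1}\oplus\C^{d_0}$. Define
\[U_E=\Big[(I\oplus H')\,\big((L,L_\perp)\otimes I_N\big)\,(I\oplus H)\Big]\ \oplus\ \big[I_{d_1}\otimes I_N\big]\ \oplus\ \big[I_{d_0}\otimes\sigma_x^{\otimes(n-k)}\big].\]
Here $H$ is Haar-random on the input subspace $\C^{2b-d}\otimes\C^N$, and $H'$ is Haar-random on the second output subspace $\C^b\otimes\C^N$.

\begin{lemma}\label{lem:embed}
Let $k\to\infty$ with $d=\Theta(2^k)$. The following hold uniformly in $E$ and $k'\ge k$.
\begin{enumerate}
\item[(a)] With probability $1-o(1)$, both $1-\dist(U_E,\mathcal V_k)^2$ and $1-\dist(U_E,\mathcal V_{k'})^2$ equal $2^{-k}(\tr\sqrt E+d_1)+o(1)$.
\item[(b)] A forward-only algorithm with $q\le d^2/100$ queries accepts $U_E$ with average probability $\mathrm{acc}(E)+o(1)$, for some $q$-query isometry experiment that does not depend on $E$.
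\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $A$ be the operator on the first $k$ qubits formed by $V\sqrt E$ and $I_{d_1}$, padded with zeros. Then $U_E-A\otimes I_N$ is a sum of three terms. The term containing $\sigma_x^{\otimes(n-k)}$ has no Pauli coefficient of weight at most $k'$. Each other term is a Haar-random unitary multiplied on both sides by contractions independent of it, so each of its Pauli coefficients has second moment at most $4^{-n}$.

There are at most $49^{k'}$ Paulis of weight at most $k'$. Hence, with probability $1-o(1)$, the difference $U_E-A\otimes I_N$ has normalized overlap $o(1)$ with every $k'$-junta. The largest normalized overlap of $A\otimes I_N$ with any unitary is $2^{-k}\|A\|_1$, and a $k$-junta attains it.

(b) We simulate $H$ by a variant of path recording \cite{MH}, treating the rest of $U_E$ as part of the algorithm. Put $w=2b-d$.

We may assume that $H$ is called exactly $q$ times without control. In a branch that skips a call, apply $H$ to a fixed vector and push the result onto a stack. The stack and its counter record only the number of real calls. Different numbers do not interfere anyway, since $H$ has a uniform phase.

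The simulator holds $q$ registers in the state $(I/w)^{\otimes q}$ and picks distinct uniform labels $e_1,\dots,e_q\in[N]$. At each call it chooses an unused index $i$ in uniform superposition. It stores the input in cell $i$, outputs register $i$ together with $|e_i\rangle$, and uncomputes $i$ from $e_i$. Its averaged Choi operator is
\[\Big(\sum_{\pi\in S_q}\pi\otimes\pi\Big)\frac{\Pi_{\rm dist}}{w^qN(N-1)\cdots(N-q+1)},\]
where $\Pi_{\rm dist}$ projects onto distinct output labels. By Fact~\ref{f:FK}, the true Choi operator dominates $1-O(q^2/N)$ times this one. Acceptance and rejection probabilities are positive linear functionals of the Choi operator \cite{CDP}. So they change by $O(q^2/N)=o(1)$.

By Fact~\ref{f:SW}, we may discard the isotypic components of $(I/w)^{\otimes q}$ with more than $d$ rows. Each remaining normalized projector is the average of the corresponding one on $\mathcal S^{\otimes q}$, for a uniformly random $d$-dimensional subspace $\mathcal S\subset\C^w$. With this preparation, $(L,L_\perp)$ is applied only to $\C^d\oplus\mathcal S$, where it is distributed as $L^+$. The experiment samples $H'$ itself.
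\end{proof}

\subsection{The Hard Distributions}
For $\tau\in[-\frac12,\frac12]$, let $z_1<\dots<z_j$ be the roots of $T_j(z)=\tau$, where $T_j$ is the Chebyshev polynomial. Put $\alpha_i=(1+\zeta z_i)/2$ for a small constant $\zeta>0$. Indices are taken modulo $j$.

For each $i$, take independent $2d\times d$ Gaussian matrices $G_i^+,G_i^-,G_i^0$, and write $W_i^\bullet=G_i^{\bullet\dagger}G_i^\bullet$. Stack all $3j$ matrices into a $b\times d$ matrix $G$. Let $Q$ be diagonal, with value $\alpha_i$ on the rows of $G_i^+$ and value $\alpha_{i+1}$ on the rows of $G_i^-$ and $G_i^0$. Set
\[K_0=G(G\dg G)^{-1/2},\qquad E_\tau=K_0\dg QK_0.\]

\begin{lemma}\label{lem:gap}
The quantity $d^{-1}\tr\sqrt{E_\tau}$ converges in probability to a constant $F_\tau>0$. If $\zeta$ is small enough in terms of $j$, then $F_{1/2}\ne F_{-1/2}$.
\end{lemma}
\begin{proof}
By Newton's identities, the first $j-1$ power sums of the $z_i$ do not depend on $\tau$, while the $j$-th is strictly monotone in $\tau$. By Fact~\ref{f:free} and the triangular relation between moments and free cumulants, the same holds for the limiting moments of $(2E_\tau-I)/\zeta$. Let $\delta\ne0$ be the change in the $j$-th limiting moment between the endpoints. It does not depend on $\zeta$. The binomial series gives
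\[F_{1/2}-F_{-1/2}=2^{-1/2}\binom{1/2}{j}\delta\,\zeta^j+O(\zeta^{j+1}).\qedhere\]
\end{proof}

\begin{lemma}\label{lem:score}
Let $\Xi=\tr\prod_{i=1}^j\big[(W_i^+-W_i^-)(W_i^0)^{-1}\big]$. There is a bounded function $\lambda(\tau)$, independent of $d$, such that every bounded measurable $\phi$ satisfies
\[\E\,\phi(E_{1/2})-\E\,\phi(E_{-1/2})=d\int_{-1/2}^{1/2}\lambda(\tau)\,\E[\Xi\,\phi(E_\tau)]\,\mathrm d\tau.\]
\end{lemma}
\begin{proof}
The matrix $E_\tau$ is a fixed function of the pair $(G\dg QG,\ G\dg(I-Q)G)$. We prove the identity for all bounded functions of this pair. It is then an equality of finite signed measures with exponential moments, so it suffices to compare Laplace transforms at small Hermitian $(H_1,H_2)$.

Put $H=H_1-H_2$ and $C_i=(I-H_2-\alpha_iH)^{-1}$. By Fact~\ref{f:wish}, the Laplace transform of the pair is $\Phi=\prod_i(\det C_i)^{6d}$. Differentiating $T_j(z_i)=\tau$ gives $\dot\alpha_i=c/\prod_{l\ne i}(\alpha_i-\alpha_l)$ for a constant $c$. Thus $\sum_i\dot\alpha_iC_i$ is $c$ times a divided difference of a resolvent. Using $C_i-C_l=(\alpha_i-\alpha_l)C_iHC_l$, we obtain
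\[\dot\Phi/\Phi=6d\sum_i\dot\alpha_i\tr(C_iH)=6cd\,\tr(C_1HC_2H\cdots C_jH).\]
The $3j$ Wishart matrices remain independent under the tilted law. So the tilted mean of $\Xi$ is
\[2^j\tr\prod_i\big[(C_i-C_{i+1})C_{i+1}^{-1}\big]=2^j\prod_i(\alpha_i-\alpha_{i+1})\cdot\tr(C_1H\cdots C_jH).\]
Take $\lambda=6c\,2^{-j}/\prod_i(\alpha_i-\alpha_{i+1})$.
\end{proof}

\begin{proposition}\label{prop:red}
For every $q$-query isometry experiment and every $c\in(0,1)$,
\[\big|\E\,\mathrm{acc}(E_{1/2})-\E\,\mathrm{acc}(E_{-1/2})\big|=O\big(d^2c^j+d\,\Gamma(4d,q,c)\big).\]
\end{proposition}
\begin{proof}
Write $\Gamma=\Gamma(4d,q,c)$. By Lemma~\ref{lem:score}, it suffices to show that $|\E[\Xi\,\mathrm{acc}(E_\tau)]|=O(dc^j+\Gamma)$.

Realize the two blocks of $L$ as $V_0\sqrt QK_0$ and $V_0'\sqrt{I-Q}K_0$, with $V_0,V_0'$ Haar-random in $\mathrm U(b)$. Put $\Omega_i=W_i^++W_i^-$. The stack of $G_i^+$ and $G_i^-$ equals $\Omega_i^{1/2}$ multiplied on the left by the first $d$ columns of an independent Haar-random $U_i\in\mathrm U(4d)$. Condition on $V_0,V_0'$ and on all $\Omega_i$ and $G_i^0$. Then $L$ consists of the first $d$ columns of
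\[F'\,(U_1\oplus\dots\oplus U_j\oplus I)\,F\]
for fixed unitaries $F,F'$. To obtain the other columns of $L^+$, apply this unitary to an independent uniform $d$-frame orthogonal to $\C^d$, and condition on that frame too.

Now $U_i$ is applied only to a fixed $2d$-dimensional subspace containing $\C^d$. Its restriction is a Haar-random isometry $K_i:\C^{2d}\to\C^{4d}$. The experiment makes $q$ controlled queries to each of the independent $K_i$. Moreover,
\[\Xi=\tr\prod_i\big[K_i\dg MK_i\,B_i\big],\qquad B_i=\Omega_i^{1/2}(W_i^0)^{-1}\Omega_{i+1}^{1/2}\oplus0.\]
Since $\E\prod_i\|B_i\|=O(1)$ by Fact~\ref{f:wish}, we may rescale and assume $\|B_i\|\le1$.

Let $\psi\in\mathcal H\otimes\cP^{\otimes j}$ be the final state and $\Pi$ the accepting projector. Put $\chi=\psi\otimes\sum_{x=1}^{2d}|x\rangle|x\rangle$. Each $K_i$ occurs in only one factor of $\Xi$. Hence the conditional expectation we need is
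\[\av{\chi|\,\Pi\,Z_1B_1\cdots Z_jB_j\,|\chi},\]
where $B_i$ acts on the first extra register, and $Z_i$ is $Z$ acting on that register and the $i$-th copy of $\cP$.

Let $v_{j+1}=\chi$, $v_i=Z_iB_iv_{i+1}$ and $P_i=\mathbf 1(|Z_i|\ge c)$. The vector $B_iv_{i+1}$ arises from $\chi$ by multiplying by a contraction that depends on $K_{i+1},\dots,K_j$, and then projecting onto polynomials in these variables. By transposition, the contraction can be moved to the second extra register. Both operations then commute with $P_i$, so $\|P_iB_iv_{i+1}\|\le\|P_i\chi\|$. Fixing the other isometries and applying Definition~\ref{def:Z} shows that $\|P_i\chi\|^2\le\Gamma$.

Therefore $\|v_i\|\le c\|v_{i+1}\|+\sqrt\Gamma$, and $\|v_{j/2+1}\|\le c^{j/2}\sqrt{2d}+j\sqrt\Gamma$. The same bound holds for the adjoint of the first half of the product. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

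\section{Adaptive Queries to a Random Isometry}\label{sec:main}
This section proves the following theorem.

\begin{theorem}\label{thm:iso}
There is an absolute constant $C_1$ such that, for every $\gamma\in(0,1)$, all sufficiently large even $D$ and all $q\le D^{2-\gamma}$,
\[\Gamma(D,q,D^{-\gamma/C_1})\le D^{-1-\gamma/2}.\]
\end{theorem}

Throughout, $\nu=1/D$ and $\hbar=D^{-\gamma}$, so that $q\nu^2\le\hbar$.

\subsection{Exact Identities}
From now on, $K$ denotes the isometry $\C^r\otimes\cP_m\to\C^D\otimes\cP_{m+1}$ given by multiplication, and $K\dg$ is its adjoint. Thus $Z=K\dg MK$.

With the Gaussian inner product, the polynomials of degree $m$ form the symmetric subspace of $(\C^D\otimes\C^r)^{\otimes m}$. Multiplication by the matrix of variables is $\mathbf a\dg=\sum_{y,x}|y\rangle\langle x|\otimes G_{yx}$, with adjoint $\mathbf a=\sum_{y,x}|x\rangle\langle y|\otimes\partial_{yx}$. The commutation relations give
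\[\mathbf a\mathbf a\dg=D+R,\quad R=\sum_{t=1}^ms_{0t},\qquad\qquad \mathbf aM\mathbf a\dg=J,\quad J=\sum_{t=1}^m\xi_ts_{0t}.\]
Here $s_{0t}$ swaps the extra $\C^r$ with the $t$-th $\C^r$, and $\xi_t$ is $M$ acting on the $t$-th $\C^D$. Rescale type $\lambda$ by $(D)_\lambda^{-1/2}$. By Facts~\ref{f:JM} and~\ref{f:FK}, this identifies $\cP_m$ isometrically with the symmetric subspace, and under this identification
\begin{equation}\label{eq:fock}
K=\mathbf a\dg x^{-1/2},\qquad Z=x^{-1/2}Jx^{-1/2},\qquad\text{where }x=D+R\succeq D/2.
\end{equation}
Put $\rho=Rx^{-1}$ and $S=1-\rho=Dx^{-1}$. Then $\|Z\|,\|\rho\|\le1$ and $\|S\|\le2$.

We use two extra registers, each holding $\C^r$ or $\C^D$. A subscript $1$ or $2$ names the register on which an operator acts, together with $\cP$. Let $s$ exchange the two registers, so that $sW_1=W_2s$. Define
\[\sigma=s(x_2+s)^{-1}=(x_1+s)^{-1}s,\qquad\theta=s(1-\sigma),\qquad K^\perp=MK-KZ,\]
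\[\Y(X)=\tr_1(K_1XK_1\dg).\]
If $X$ involves only one extra register, we place it on register $1$ in $\Y(X)$, which is then an operator on $\cP$. The map $\Y$ is positive, and $\Y(1)\preceq2m\nu$ on $\cP_m$ by \eqref{eq:fock}. Also $K\dg K^\perp=0$, and $\|\sigma\|\le2\nu$ by Fact~\ref{f:JM}.

The entries of $R_2+s$, viewed as a matrix on register $2$, generate the diagonal action of $\mathrm U(r)$ on register $1$ and $\cP$. Hence
\begin{equation}\label{eq:cov}
Z_1\text{ and }R_1\text{ commute with }x_2+s.
\end{equation}

\begin{lemma}\label{lem:id}
The following identities hold:
\begin{align}
x_1K_2&=K_2(x_1+s),\qquad\rho_1K_2=K_2(\rho_1+\sigma S_1),\qquad\sigma=\nu S_1\theta,\label{eq:a}\\
K_1\dg K_2&=\nu sS_2+K_2(1-\sigma)K_1\dg,\label{eq:b}\\
Z_1K_2&=K_2Z_1+K_2^\perp\sigma,\label{eq:c}\\
\Y(\theta)&=\rho_2.\label{eq:d}
\end{align}
\end{lemma}
\begin{proof}
Adding a factor adds one swap to $R_1$, and $x_1+s$ commutes with $x_2$. This gives the first identity in \eqref{eq:a}. The other two follow from the resolvent identity.

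Let $\Omega=x_1(x_2+s)$. By \eqref{eq:cov} it also equals $x_2(x_1+s)$, and it commutes with $x_1$ and $x_2$. Insert $\mathbf a_1\mathbf a_2\dg=s+\mathbf a_2\dg\mathbf a_1$ into $K_1\dg K_2=x_1^{-1/2}\mathbf a_1\mathbf a_2\dg x_2^{-1/2}$. The first term is $sx_2^{-1}$. The second is $K_2(\cdot)K_1\dg$ with middle factor
\[x_2^{1/2}(x_1+s)^{-1/2}(x_2+s)^{-1/2}x_1^{1/2}=x_2\Omega^{-1}x_1=x_2(x_2+s)^{-1}=1-\sigma.\]
This proves \eqref{eq:b}. Since $K_1K_2=K_2K_1$,
\[Z_1K_2=K_1\dg K_2M_1K_1=M_2K_2\sigma+K_2(1-\sigma)Z_1.\]
By \eqref{eq:cov}, $\sigma Z_1=Z_2\sigma$, which gives \eqref{eq:c}. Finally, $\tr_1(sK_1\dg K_2)=K_2\dg\tr_1(s)K_2=1$. By \eqref{eq:b}, the same quantity is $S_2+\Y(\theta)$, which gives \eqref{eq:d}.
\end{proof}

\subsection{The Potential Function}
Let $\kappa=D^\eta$, where $\eta=10\gamma/C_1$, and let $a=1/\kappa$. Put $\ell_0=\lceil20/\eta\rceil$. For $0\le\ell\le2\ell_0$ define
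\[c_\ell=\kappa^{-1/5+\ell/(20\ell_0)},\qquad P_\ell=\mathbf 1(|Z|\ge c_\ell).\]
The last threshold is $c_{2\ell_0}=D^{-\gamma/C_1}$. Fix a level $\ell\ge1$ and set
\[h=\Big(\frac{Z^2}{Z^2+c_\ell^2}\Big)^u,\qquad f=h^4,\qquad A=f\rho f,\qquad\cG(z)=f(A-z)^{-1}f.\]
The integer $u=u(\gamma)$ is large enough that $(c_{\ell-1}/c_\ell)^{2u}\le\nu^{10}$. Then
\begin{equation}\label{eq:cut}
h\preceq P_{\ell-1}+\nu^{10},\qquad f^4\succeq2^{-16u}P_\ell.
\end{equation}
Let $\mathcal C$ be the boundary of the $(a/10)$-neighborhood of $[-1,1]$ in $\C$.

Implied constants may depend on $\gamma$. We write $O^*(t)$ for a number or operator of norm $O(\kappa^{C_0}t)$, where the exponent $C_0$ is \emph{absolute}. We choose $C_1$ large in terms of $C_0$.

For an expression $X$ in $Z$ and $\rho$, write its first-order variation under $\rho\mapsto\rho+H$ as $\sum UHV$, and define
\[\nabla X=X+\sum V\rho U.\]
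The next lemma describes the effect of one query. It is proved in Appendix~\ref{app:step}.

\begin{lemma}\label{lem:step}
Let $X=f^4$, or let $X=\cG(z)\cG(z')$ with $z,z'\in\mathcal C$. Let $\varphi\in\mathcal H\otimes\C^r\otimes\cP$ have degree at most $q$ and norm at most $1$, and write $\av W=\av{\varphi|W|\varphi}$. Then
\begin{align}
D\av{K\dg\Y(X)K-\Y(X)}&=\av{S(\nabla X)S}+O^*(\nu)\big(\av{\Y(h^2)}+q\nu\|hS\varphi\|^2+q\nu^3\big),\label{eq:step1}\\
D\av{K\dg(\tr_{\C^r}f^2)K-\tr_{\C^r}f^2}&=O^*(\nu)\big(\av{\tr_{\C^r}h^2}+D\|hS\varphi\|^2+\nu\big).\label{eq:step2}
\end{align}
\end{lemma}

We want $X\succeq0$ with $\nabla X$ essentially negative. If $Z$ and $\rho$ were commuting variables, then $\nabla X=\partial_\rho(\rho X)$. So $\rho X$ should jump upwards at $\rho=0$ and decrease elsewhere. The jump is harmless because large $|Z|$ forces $\rho$ away from zero, and because $Z$ nearly preserves the sign of $\rho$. Both facts are contained in the following lemma, proved in Appendix~\ref{app:grade}.

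\begin{lemma}\label{lem:grade}
On $\C^r\otimes\cP_m$ with $m\le q$, there are Hermitian contractions $\Lambda,\Lambda'$ such that
\[Z^\circ=\rho_+^{1/2}\Lambda\rho_+^{1/2}+\rho_-^{1/2}\Lambda'\rho_-^{1/2}\quad\text{satisfies}\quad\|Z-Z^\circ\|=O(\hbar^{1/4}\sqrt{\log D}).\]
\end{lemma}

Define $\omega$ by
\[\omega(z)^2=\frac{\arctan(z/a)}z-\frac12=\int_a^\infty\frac{\mathrm dy}{y^2+z^2}-\frac12.\]
On and inside $\mathcal C$, the integrand is within relative error $1/8$ of its value at $\operatorname{Re}z$. So the right side has positive real part there, and its principal square root $\omega$ is analytic and $O^*(1)$. Our potential is $\Y(X_\star)$, where
\[X_\star=(f\omega(A)f)^2+f^4/4\succeq f^4/4.\]
By Cauchy's formula, $f\omega(A)f=-\frac1{2\pi i}\oint_{\mathcal C}\omega(z)\cG(z)\,\mathrm dz$. Hence \eqref{eq:step1} holds for $X_\star$.

\begin{lemma}\label{lem:drift}
On degrees at most $q$, we have $\nabla X_\star\preceq-f^4/4+O(\kappa^{-1/5})P_{\ell-1}+O(\nu^9)$.
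\end{lemma}
\begin{proof}
The variation of $\cG=\cG(z)$ is $-\cG H\cG$. With $\cG'=\cG(z')$, this gives
\[\nabla(\cG\cG')=\cG\cG'-\cG\cG'\rho\cG-\cG'\rho\cG\cG'.\]
Integrate over $z$ and $z'$. The result has the form $f(\cdot)f$. In an eigenbasis of $A$, the entry of the middle factor between eigenvalues $v$ and $w$ is the corresponding entry of $f^2$ times
\[\omega(v)\omega(w)+\big(v\omega(v)+w\omega(w)\big)\frac{\omega(v)-\omega(w)}{v-w}=\frac{v\omega(v)^2-w\omega(w)^2}{v-w}.\]
So the middle factor is the derivative of the matrix function $\arctan(A/a)-A/2$ in the direction $f^2$. Using $\arctan(v/a)=\int_a^\infty\operatorname{Re}(v-iy)^{-1}\mathrm dy$, we get
\[\nabla X_\star=\cN-f^4/4,\qquad\cN=-\frac12\int_{|y|\ge a}\cG(iy)^2\,\mathrm dy.\]

We first bound $\cN$ with $Z$ replaced by $Z^\circ$. All operators then preserve the subspaces $\rho\ge0$ and $\rho<0$. Consider the first subspace; the second is symmetric. There $(Z^\circ)^2\preceq\rho$, so $A\succeq f^2(Z^\circ)^2\succeq0$. The function $\cG(z)$ is analytic off $[0,\infty)$ and is $O(1/|z|)$ at infinity. We may therefore move the integral to the semicircle $|z|=a$, $\operatorname{Re}z\le0$. On that semicircle,
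\[\|\cG(z)\|\le\sqrt2\,\|f(A+a)^{-1}f\|\le\sqrt2\,\Big\|\frac{f^2}{f^2(Z^\circ)^2+a}\Big\|\le\frac{\sqrt2}{c_0^2}.\]
The last step uses that $f^2\le a$ wherever $|Z^\circ|<c_0$. So in this case $\|\cN\|=O(a/c_0^4)=O(\kappa^{-1/5})$.

Restoring $Z$ changes $f$ by $O(\|Z-Z^\circ\|/c_0)$, by the resolvent identity. Since $\|(A-iy)^{-1}\|\le1/|y|$, it changes $\cN$ by $O(\kappa^3\|Z-Z^\circ\|)$. By Lemma~\ref{lem:grade}, this is $O(\kappa^{-1/5})$ when $C_1$ is large. Finally, $\cN$ has the form $f\,O(1/a)\,f$, so \eqref{eq:cut} gives $\cN=P_{\ell-1}\cN P_{\ell-1}+O(\nu^9)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iso}}
Fix an algorithm. Let $\psi_t$ be its state after $t$ queries, and let $\varphi_t$ be the component to which query $t$ applies $K$. Define
\[\Psi_\ell=\max_tD\av{\psi_t|\Y(P_\ell)|\psi_t}+\sum_t\|P_\ell S\varphi_t\|^2,\qquad\Theta_\ell=\max_tD\av{\psi_t|\tr_{\C^r}P_\ell|\psi_t}.\]
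Both are trivially $O(D^2)$.

The observables $\Y(X_\star)$ and $\tr_{\C^r}f^2$ vanish on $\cP_0$. They act on $\cP$ alone, so their expectations change only during queries, and only through $\varphi_t$. Sum \eqref{eq:step1} for $X_\star$ over the first $t$ queries. By Lemma~\ref{lem:drift} and \eqref{eq:cut},
\[\frac D4\av{\psi_t|\Y(f^4)|\psi_t}+\frac14\sum_{t'\le t}\|f^2S\varphi_{t'}\|^2\le\big(O(\kappa^{-1/5})+O^*(\hbar)\big)\Psi_{\ell-1}+O^*(\hbar^2).\]
Using \eqref{eq:cut} on the left, we obtain
\[\Psi_\ell\le O(\kappa^{-1/5})\Psi_{\ell-1}+O^*(\hbar^2).\]
Since $\kappa^{-\ell_0/5}\le D^{-4}$, it follows that $\Psi_\ell=O^*(\hbar^2)$ for all $\ell\ge\ell_0$.

Summing \eqref{eq:step2} in the same way gives
\[\Theta_\ell\le O^*(\hbar)\Theta_{\ell-1}+O^*(\Psi_{\ell-1}+\hbar).\]
Apply this for $\ell=\ell_0+1,\dots,2\ell_0$. We get $\Theta_{2\ell_0}=O^*(\hbar)$, which is at most $D^{-\gamma/2}$ when $C_1$ and $D$ are large. \qed

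\subsection{Proof of Theorem~\ref{thm:main}}
Choose an even $j>3C_1/\gamma$. Let $F>F'>0$ be the two endpoint constants of Lemma~\ref{lem:gap}. Choose $\mu,\mu_1>0$ with $\mu_1+12j\mu\le1$ and
\[1-\epsilon_1^2=\mu_1+\mu(2F+F')/3.\]
This is possible for small $\mu$. Define $\epsilon_2\in(\epsilon_1,1)$ by $1-\epsilon_2^2=\mu_1+\mu(F+2F')/3$. Set $d=\lfloor\mu2^k\rfloor$ and $d_1=\lfloor\mu_12^k\rfloor$.

By Lemmas~\ref{lem:embed}(a) and~\ref{lem:gap}, with probability $1-o(1)$ one of $U_{E_{1/2}}$ and $U_{E_{-1/2}}$ is $\epsilon_1$-close to $\mathcal V_k$ (the one corresponding to $F$), and the other is $\epsilon_2$-far from $\mathcal V_{k'}$. Suppose a tester makes $q\le4^{(1-\gamma)k}$ queries. For large $k$ we have $q\le d^2/100$, and $q\le D^{2-\gamma}$ with $D=4d$. By Lemma~\ref{lem:embed}(b), some $q$-query isometry experiment has advantage $1/3-o(1)$.

Now apply Proposition~\ref{prop:red} with $c=D^{-\gamma/C_1}$. By Theorem~\ref{thm:iso}, the advantage is $O(d^2D^{-3}+dD^{-1-\gamma/2})=o(1)$, a contradiction. \qed

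\appendix
\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
A \emph{word} is a product of letters $Z$, $\rho$, $S$, $Z^2/(Z^2+c_\ell^2)$, $(Z\pm ic_\ell)^{-1}$ and $(A-z)^{-1}$ with $z\in\mathcal C$. Every letter has norm $O(\kappa)$. In the words below, only the letter $Z^2/(Z^2+c_\ell^2)$ occurs a number of times that depends on $u$, and it is a contraction. We apply the product rule and the resolvent identity to an absolutely bounded depth. This is why the exponent in $O^*$ does not depend on $u$.

\paragraph{Expansions.}
For a word $W$, put $\delta W=W_1K_2-K_2W_1$ and $\Delta W=K_2\dg\,\delta W$. Then
\begin{equation}\label{eq:ito}
\delta(WW')=W_1\,\delta W'+\delta W\,W_1',\qquad\Delta(WW')=\Delta W\,W_1'+W_1\,\Delta W'+(\delta(W\dg))\dg\,\delta W'.
\end{equation}
Lemma~\ref{lem:id} gives $\delta Z=K_2^\perp\sigma$, $\Delta Z=0$ and $\Delta\rho=\nu S_1\theta S_1$. It follows that $\delta W=O^*(\nu)$, and that $\Delta$ obeys the ordinary product rule up to $O^*(\nu^2)$. Note also that $\sigma=\nu sS_2+O(\nu^2)$.

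By \eqref{eq:cov}, and because $K_2\dg M_2Z_1K_2=Z_2Z_1+(1-Z_2^2)\sigma$ is Hermitian,
\begin{align}
[W_1,S_2]&=\nu S_2s(W_2-W_1)S_2,\label{eq:com1}\\
[Z_1,Z_2]&=\nu(1-Z_2^2)sS_2-\nu sS_1(1-Z_2^2)+O(\nu^2).\label{eq:com2}
\end{align}
Hence words on different registers commute up to $O^*(\nu)$. We use this freely.

Let $|y\rangle$ be a basis vector with $M|y\rangle=\xi|y\rangle$, and put $k_y=K_1\dg|y\rangle_1$. Then $\Y(X)=\sum_yk_y\dg Xk_y$. Exchanging the registers in \eqref{eq:a} and \eqref{eq:c} and taking adjoints gives
\begin{equation}\label{eq:hat}
k_yW_2=\widehat Wk_y,\qquad\widehat W=W_2+O^*(\nu).
\end{equation}
Here $\widehat W$ is the word $W$ evaluated at
\[\widehat Z=Z_2+\sigma(\xi-Z_1),\qquad\widehat S=D(x_2+s)^{-1}=S_2-S_2\sigma.\]
It depends on $\xi$, and all estimates below hold for both signs.

\paragraph{Error classes.}
Say that an operator has \emph{order $m$} if it can be written as
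\[O^*(\nu^m)\,h_1+O^*(\nu^m)\,h_2S_2+O^*(\nu^{m+1}).\]
Write $E\equiv_mE'$ if $E-E'$ is a sum of products $F\dg F'$, where the orders of $F$ and $F'$ add up to $m$. If $E\equiv_20$, then
\begin{equation}\label{eq:neg}
|\av{v|E|v}|\le O^*(\nu^2)\big(\|h_1v\|^2+\|h_2S_2v\|^2+\nu^2\|v\|^2\big).
\end{equation}
Put $\alpha=f_1$ and $\beta=f_2S_2$. The operators $\alpha$, $\beta$ and $\widehat\beta=\widehat f\widehat S$ have order $0$.

\begin{lemma}\label{lem:ord}
The operator $\Delta f$ has order $2$. The following operators have order $1$:
\[h_1\sigma,\qquad\delta f,\qquad(\widehat f-f_2)S_2,\qquad\big(s(\widehat f-f_2)\big)\dg,\qquad\alpha\widehat\beta-\beta\alpha.\]
\end{lemma}
\begin{proof}
Let $g=h^2$, so that $f=g^2$. Below, $e,e',e''$ denote words that are functions of $Z$ alone. First, $h_1\sigma=\nu sh_2S_2+O(\nu^2)$ has order $1$.

By the resolvent identity, $\delta h$ is a sum of terms $e_1K_2^\perp\sigma e_1'$. Since $h_1K_2^\perp=K_2^\perp h_1+O^*(\nu)$, the operator $h_1\,\delta h$ has order $1$. By \eqref{eq:ito}, so do $\delta g$ and $\delta f$.

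By \eqref{eq:ito} and $\Delta Z=0$, the operator $\Delta g$ is a sum of terms
\[e_1\sigma\dg K_2^{\perp\dagger}e_1'K_2^\perp\sigma e_1''=\nu^2e_1S_2(1-Z_1^2)e_2'S_2e_1''+O^*(\nu^3).\]
These commute with $g_1$ up to $O^*(\nu^3)$. So $\Delta f=\Delta g\,g_1+g_1\Delta g+(\delta g)\dg\delta g$ has order $2$.

Up to $O^*(\nu^2)$, we have $\widehat f-f_2=Tg_2+g_2T$, where $T$ is a sum of terms $\nu e_2sS_2(\xi-Z_1)e_2'$. Because $g_2s=sg_1$, the following hold up to $O^*(\nu^2)$:
\[g_2TS_2=TS_2g_1,\qquad sg_2T=g_1sT,\qquad sTg_2=S_2g_2\,O^*(\nu).\]
Also $Tg_2S_2$ has order $1$. This proves both claims about $\widehat f-f_2$.

Next, $\alpha(\widehat\beta-\beta)=f_1(\widehat f-f_2)\widehat S-f_1f_2S_2\sigma$ has order $1$ by the claims already proved. It remains to treat
\[[\alpha,\beta]=f_2[f_1,S_2]+[f_1,f_2]S_2.\]
The first term has order $1$ by \eqref{eq:com1}. Expand $[g_1^2,g_2^2]S_2$ by the product rule. Every term ending in $g_1S_2$ or $g_2S_2$ has order $1$, and the only other term is $g_1g_2[g_1,g_2]S_2$. Here $[g_1,g_2]$ is a sum of terms $F[Z_1,Z_2]F'$, where $F$ and $F'$ are products of functions of $Z_1$ and functions of $Z_2$. Insert \eqref{eq:com2} and move $g_1g_2$ to the right of $s$. In the summand containing $sS_2$, the factor $g_1$ can be moved to the right end. In the summand containing $sS_1$, the factor $g_2$ can be moved next to the final $S_2$. Each move costs $O^*(\nu^2)$.
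\end{proof}

\paragraph{The main computation.}
Let $X$ be $f^2$, $f^4$ or $\cG(z)\cG(z')$. In each case $X=fBf$ for a word $B$. In the variation $\sum UHV$, all factors have the form $U=fU'f$ and $V=fV'f$. By \eqref{eq:ito} and Lemma~\ref{lem:ord},
\begin{equation}\label{eq:DX}
\Delta X\equiv_2f_1\,\Delta B\,f_1\equiv_2\nu\sum U_1S_1\theta S_1V_1.
\end{equation}
For $X=f^2$ the sum is empty. Apply \eqref{eq:neg} to $|x\rangle_1\otimes\varphi$, with the input of $\varphi$ in register $2$, and sum over a basis of $\C^r$. This gives \eqref{eq:step2}.

For \eqref{eq:step1}, expand $K_2\dg\Y(X)K_2=\tr_1[(K_1\dg K_2)\dg X_1K_1\dg K_2]$ using \eqref{eq:b}. Evaluating the cross terms by \eqref{eq:d} gives the exact identity
\begin{equation}\label{eq:exact}
K_2\dg\Y(X)K_2=\nu(SXS+SX\rho+\rho XS)_2+\Y\big((1-\sigma)\dg(X_1+\Delta X)(1-\sigma)\big).
\end{equation}
Multiplying on the right by $1-\sigma$ preserves orders, and $f_1\sigma$ has order $1$. So by \eqref{eq:DX}, the argument of the last $\Y$ is
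\begin{equation}\label{eq:arg}
\equiv_2\ X_1-X_1\sigma-\sigma\dg X_1+\nu\sum U_1S_1\theta S_1V_1.
\end{equation}

We first show that $X_1\sigma$ cancels $\nu\rho XS$. By \eqref{eq:d} and \eqref{eq:hat}, $(\rho XS)_2=\sum_yk_y\dg\theta\widehat X\widehat Sk_y$. Since $\sigma=\nu s\widehat S$ and $\theta=s-\nu\widehat S$,
\[\nu\theta\widehat X\widehat S-X_1\sigma=\nu s(\widehat X-X_2)\widehat S-\nu^2\widehat S\widehat X\widehat S\equiv_20.\]
For the first term on the right, use Lemma~\ref{lem:ord} with
\[\widehat X-X_2=(\widehat f-f_2)B_2f_2+\widehat f(\widehat B-B_2)f_2+\widehat f\widehat B(\widehat f-f_2).\]
For the second, note that $\widehat f\widehat S$ and $(\widehat S\widehat f)\dg$ have order $0$. The same argument for $X\dg$ shows that $\sigma\dg X_1$ cancels $\nu SX\rho$.

Now consider one term of the sum in \eqref{eq:arg}, and put $N=sV_1'U_2'$. Rearranging between the two outer cutoffs costs $O^*(\nu)$, so
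\[U_1S_1\theta S_1V_1\equiv_1\alpha\dg s\,U_2'\beta\,(SfV')_1\,\alpha\equiv_1(\beta\alpha)\dg N(\beta\alpha).\]
On the other hand, \eqref{eq:d} and \eqref{eq:hat} give $(SV\rho US)_2=\sum_yk_y\dg E_yk_y$, where
\[E_y=\widehat\beta\dg\big(V_2'f_2sf_2U_2'+O^*(\nu)\big)\widehat\beta\equiv_1(\alpha\widehat\beta)\dg N(\alpha\widehat\beta).\]
By the last claim of Lemma~\ref{lem:ord}, $\nu E_y\equiv_2\nu U_1S_1\theta S_1V_1$.

Substituting all of this into \eqref{eq:exact}, we obtain
\[K_2\dg\Y(X)K_2-\Y(X)=\nu\big(S(\nabla X)S\big)_2+\sum_yk_y\dg E_y'k_y,\qquad E_y'\equiv_20.\]
Apply \eqref{eq:neg} to $v=k_y\varphi$ and sum over $y$. We have $\sum_y\|h_1k_y\varphi\|^2=\av{\Y(h^2)}$ and $\sum_yk_y\dg k_y\preceq2q\nu$. By \eqref{eq:hat}, $h_2S_2k_y=k_yh_2S_2+O^*(\nu)k_y$. These three facts give the error term in \eqref{eq:step1}. \qed

\section{Proof of Lemma~\ref{lem:grade}}\label{app:grade}
Let $p=\lceil\sqrt{q+1}\rceil$, so that $p<r$ and $p/D=O(\sqrt\hbar)$. Fix the signs $\xi_t$ and work on $(\C^r)^{\otimes(m+1)}$. We find Hermitian operators with $J=J'+J''+J'''$ and
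\begin{equation}\label{eq:split}
\pm J'\preceq R_++3p,\qquad\pm J''\preceq R_-+2p,\qquad\pm J'''\preceq O\Big(\sqrt{\tfrac{p\log D}D}\Big)(D+R).
\end{equation}
This suffices. Compress to the symmetric subspace, which $R$ preserves, and conjugate by $x^{-1/2}$. The first part becomes $(\rho_++6p\nu)^{1/2}\Lambda(\rho_++6p\nu)^{1/2}$ for a Hermitian contraction $\Lambda$. This is within $O(\hbar^{1/4})$ of $\rho_+^{1/2}\Lambda\rho_+^{1/2}$. The second part is similar, and the third has norm $O(\hbar^{1/4}\sqrt{\log D})$.

Both $J$ and $R$ commute with $\mathrm U(r)$. So it is enough to define and bound the three parts as quadratic forms on the highest weight vectors $w$ of each weight $\lambda$. Take $\|w\|=1$ and write $\av\cdot$ for the expectation in $w$. Note that $\lambda_{p+1}\le p$. Let $\Pi$ project factor $0$ onto the first $p$ basis vectors, and let $\Pi'=1-\Pi$. We take the forms
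\[J':\ \av{\Pi J\Pi},\qquad J'':\ \av{\Pi'J\Pi'},\qquad J''':\ 2\operatorname{Re}\av{\Pi J\Pi'}.\]

\paragraph{Diagonal parts.}
Write $w=\sum_i|i\rangle\otimes w_i$ and $E_{il}=\sum_{t\ge1}|i\rangle\langle l|_t$. Then $R=\sum_{i,l}|i\rangle\langle l|\otimes E_{li}$. The highest weight conditions give $E_{ii}w_i=(\lambda_i-1)w_i$, and $E_{il}w_i=-w_l$ for $i<l$. Hence
\begin{equation}\label{eq:hw}
\av{\Pi R\Pi}=\sum_{i\le p}(\lambda_i-2i+1)\|w_i\|^2,\qquad\av{\Pi R\Pi'}=-p\|\Pi'w\|^2.
\end{equation}
Decompose $w=\sum_cw^{(c)}$ into eigenvectors of $R$. By Fact~\ref{f:JM}, they have different types on factors $1,\dots,m$, and $\Pi$ preserves those types. So $\av{\Pi R}=\sum_cc\|\Pi w^{(c)}\|^2\le\av{R_+}$, and likewise $\av{\Pi'R}\ge-\av{R_-}$. With \eqref{eq:hw}, this gives
\begin{equation}\label{eq:diag}
\av{\Pi R\Pi}\le\av{R_+}+p,\qquad\av{\Pi'R\Pi'}\ge-\av{R_-}.
\end{equation}

Let $R^\xi$ be the sum of the $s_{0t}$ with $\xi_t=\xi$. Then $R=R^{+1}+R^{-1}$ and $J=R^{+1}-R^{-1}$. Let $\mathcal F$ be the span of the basis vectors after the $p$-th. Once we fix which factors lie in $\mathcal F$, both $\Pi R^\xi\Pi$ and $\Pi'R^\xi\Pi'$ are operators of the kind in Fact~\ref{f:JM}. The first has local dimension $p$, so $\av{\Pi R^\xi\Pi}\ge-p$. Under $\mathrm U(\mathcal F)$, the vector $w$ has type $\beta=(\lambda_{p+1},\lambda_{p+2},\dots)$, and any subset of factors has types contained in $\beta$. So $\av{\Pi'R^\xi\Pi'}\le p$. Together with \eqref{eq:diag}, these give the first two bounds in \eqref{eq:split}.

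\paragraph{Off-diagonal part.}
For $T=2D,4D,8D,\dots$, let $\mathcal E_T$ be spanned by the basis vectors $i\le p$ with $T/2\le D+\lambda_i<T$. Only $O(\log D)$ of these spaces are nonzero. Let $\Pi_T$ project factor $0$ onto $\mathcal E_T$, and put $e=\dim\mathcal E_T$. Under $\mathrm U(\mathcal E_T)\times\mathrm U(\mathcal F)$, the vector $w$ has type $(\alpha,\beta)$ with $\alpha_1\le T$ and $\beta_1\le p$. We claim that on vectors of this type,
\begin{equation}\label{eq:off}
\|\Pi_TJ\Pi'\|^2\le(e+p)(T+p+r)\le4pT.
\end{equation}

Conjugating by the reflection in $\mathcal E_T$ on each factor with $\xi_t=-1$ removes the signs, so we may replace $J$ by $R$. Append further factors $\mathcal E_T$ that carry a copy of $V_{\alpha^c}$, as in Fact~\ref{f:LR}. The operator $\Pi_TR\Pi'$ commutes with $\mathrm U(\mathcal E_T)$, so it acts only on the multiplicity space of $V_\alpha$. Its norm is therefore $|\av{u|R|v}|$ for some unit vectors $u=\Pi_Tu$ and $v=\Pi'v$ of total type $((T^e),\beta)$.

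Let $\widetilde R$ be the sum of the swaps of factor $0$ with all other factors, old or appended, restricted to pairs lying in $\mathcal E_T\oplus\mathcal F$. The appended factors of $u$ lie in $\mathcal E_T$, so $\av{u|\widetilde R|v}=\av{u|R|v}$. A rectangle has only one removable box, so $\av{u|\widetilde R|u}=T-e$. Also $\av{v|\widetilde R|v}\ge-r$. By Facts~\ref{f:JM} and~\ref{f:LR}, $T+p-\widetilde R\succeq0$ on vectors of this type. The Cauchy--Schwarz inequality for this operator, applied to the orthogonal vectors $u$ and $v$, gives \eqref{eq:off}.

Summing over $T$, we get
\[|\av{\Pi J\Pi'}|\le\sum_T\sqrt{4pT}\,\|\Pi_Tw\|=O\big(\sqrt{p\log D}\big)\Big(\sum_{i\le p}(D+\lambda_i)\|w_i\|^2\Big)^{1/2}.\]
By \eqref{eq:hw} and \eqref{eq:diag}, the last sum is at most $D+\av{R_+}+3p=O(\av{D+R})$. Since $\av{D+R}\ge D/2$, the third bound in \eqref{eq:split} follows. \qed

\section{Proof of Proposition~\ref{prop:upper}}
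The tester uses only copies of the Choi state of $U$. For $T\subseteq[n]$, let $A_T=2^{|T|-n}\tr_{\overline T}U$ and $F_T=2^{-|T|}\|A_T\|_1$. Then $1-\dist(U,\mathcal V_k)^2=\max_{|T|\le k}F_T$. Put $\delta=(\epsilon_2^2-\epsilon_1^2)/4$.

Following \cite{BLYYZ}, we first find candidate qubits. Measure $m=O(k/\delta^2)$ copies in the Bell basis, and let $T_0$ be the union of the sampled Pauli supports of size at most $k$. Fix an optimal set $T$. For $i\in T$, let $p_i$ be the probability that a sampled support contains $i$ and lies inside $T$. The expected Pauli weight supported inside $T$ but not inside $T_0$ is at most $\sum_ip_i(1-p_i)^m\le k/m$. The normalized trace norm is at most the normalized Frobenius norm, so $F_{T\cap T_0}\ge F_T-\delta$ with probability at least $0.99$. This leaves $2^{O(k\log k)}$ candidate sets.

For a candidate $T$, project the Choi state onto EPR pairs outside $T$. This succeeds with some probability $w_T$ and leaves the normalized Choi state of $A_T$, a pure state of dimension at most $4^k$. The value $F_T$ is $\sqrt{w_T}$ times the largest overlap of this state with a maximally entangled state. Estimate $w_T$, and run pure-state tomography \cite{Hay} unless $w_T$ is small compared with $\delta^2$. This estimates $F_T$ to within $\delta$ from $O(4^k)$ copies.

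With $O(k\log k)$ repetitions, the failure probability is at most $10^{-3}$ divided by the number of candidates. Test $T$ accepts if its estimate is at least $1-\epsilon_2^2+2\delta$. The quantum OR lemma \cite{HLM} runs all these tests on one block of copies. It accepts with probability at least $(1-\epsilon)^2/7$ if some test accepts with probability at least $1-\epsilon>1/2$. It accepts with probability at most four times the sum of the individual acceptance probabilities. A constant number of blocks therefore separates the two cases. \qed
\end{document}
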